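\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{rmk}{Remark}[section]

\title{Non-Exponentially Weighted Aggregation:\\
Existence, Uniqueness and Regret from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{alquier} showed that online aggregation regularized by a strongly convex $\phi$-divergence is well defined on any measurable space, and bounded its regret for possibly unbounded losses. We give a short proof of this theorem. It rests on one inequality, which says that the midpoint of two distributions cannot do better than the infimum of the objective. Uniqueness, existence and the regret bound all follow from it, with no be-the-leader induction, optimality condition or duality. The proof uses strong convexity at midpoints only, improves the constant of the theorem by a factor of $4$, and covers approximate minimizers.
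\end{abstract}

\section{Introduction}

Consider a learner who, at each round $t=1,2,\dots$, draws a parameter from a probability distribution $\rho^t$ on a set $\Theta$. A loss $\ell_t:\Theta\to\mathbb{R}_+$ is then disclosed, and the expected cost of the round is $\mathbb{E}_{\rho^t}[\ell_t]$. Given a prior $\pi$, a learning rate $\eta>0$ and a $\phi$-divergence $D_\phi$, the Follow The Regularized Leader (FTRL) strategy takes for $\rho^t$ the minimizer of
\begin{equation}
\label{eq:F}
F_t(\rho)=\sum_{s=1}^{t-1}\mathbb{E}_{\rho}[\ell_s]+\frac{D_\phi(\rho\|\pi)}{\eta},
\end{equation}
called the $D_\phi$-posterior. The Kullback--Leibler divergence gives exponentially weighted aggregation (EWA). Other choices, such as the $\chi^2$-divergence, can handle unbounded losses.

The main result of \citet[Theorem 2.1]{alquier} assumes that the expected losses are $L$-Lipschitz and that $D_\phi$ is strongly convex, with parameter $\alpha$, for a norm that dominates total variation. It states that $\rho^t$ exists, is unique, and satisfies
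\begin{equation}
\label{eq:source}
\sum_{t=1}^T\mathbb{E}_{\rho^t}[\ell_t]\le
\inf_{\rho}\left\{\sum_{t=1}^T\mathbb{E}_{\rho}[\ell_t]
+\frac{\eta L^2T}{\alpha}+\frac{D_\phi(\rho\|\pi)}{\eta}\right\}.
\end{equation}

We derive the three conclusions from the same inequality. Call $F_t(\rho)-\inf F_t$ the \emph{gap} of $\rho$. Evaluating $F_t$ at a midpoint bounds the squared distance between two distributions by a multiple of the sum of their gaps. When both gaps are zero, this gives uniqueness. When both are small, it gives existence. When one is zero, it gives the regret bound.

\subsection{Related works}

The proof in \citet{alquier} first obtains existence from a Cauchy sequence, a completeness theorem, the extraction of a subsequence and Fatou's lemma. For the regret, it then follows \citet{kalai} and \citet{shalev}: a be-the-leader induction is combined with a bound on the distance from $\rho^t$ to $\rho^{t+1}$, which comes from the quadratic growth of $F_t$ and $F_{t+1}$ around their minimizers.

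The shortest analyses of FTRL that we know of telescope the optimal values of the $F_t$ instead. This is the method of \citet{nesterov}, of the Strong FTRL Lemma of \citet{mcmahan}, and of \citet[Chapter 7]{orabona}. For distributions on infinite sets, see \citet{krichene}, \citet{balandat}, \citet{negrea} and, closest to our setting, \citet[Appendix A.3]{lugosi}. A proof of the theorem along these lines has three parts:
\begin{enumerate}
\item[(a)] show that the minimizers exist;
\item[(b)] prove a lemma of convex analysis at the minimizer: quadratic growth, a bound in terms of a subgradient, or smoothness of the convex conjugate;
\item[(c)] deduce a bound for one round, and telescope.
\end{enumerate}
Part (b) rests on a first-order optimality condition, or on a limit in the definition of strong convexity. Our simplification is to remove it: the inequality that starts (a) is already enough for (c). As a result, (c) does not even need the minimizers to exist.

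The ingredients themselves are classical. The telescoping comes from the works just cited. The midpoint inequality is the one behind the projection theorem in Hilbert spaces. It was used by \citet{csiszar} for $I$-projections, and by \citet{alquier} for existence and uniqueness, but not for the regret. Our existence step is the argument of \citet{alquier}, shortened by the Riesz--Fischer device of summable increments. Regret bounds for approximate minimizers are also known in finite dimension \citep{saha}. We have not found the one-inequality proof in the literature, and it is our only claim to novelty.

\subsection{Notations}

We keep the setting of \citet{alquier}. On a measurable space $(\Theta,\mathcal{T})$, write $\mathcal{P}(\Theta)$ for the probability measures and $\mathcal{M}(\Theta)$ for the finite signed measures. The losses $\ell_t:\Theta\to\mathbb{R}_+$ are measurable, and $\mathbb{E}_\rho[\ell_t]=\int\ell_t\,{\rm d}\rho$. Norms on $\mathcal{M}(\Theta)$ may take the value $+\infty$. We put $N_{\rm TV}(\nu)=\sup_{A\in\mathcal{T}}|\nu(A)|$. If $\rho,\rho'\in\mathcal{P}(\Theta)$ have densities $f,f'$ with respect to $\pi$, then $\int|f-f'|\,{\rm d}\pi=2N_{\rm TV}(\rho-\rho')$.

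The function $\phi:\mathbb{R}_+\to\mathbb{R}\cup\{+\infty\}$ is strictly convex, is bounded below, and vanishes at $1$. We set $D_\phi(\rho\|\pi)=\int\phi({\rm d}\rho/{\rm d}\pi)\,{\rm d}\pi$ if $\rho\ll\pi$, and $D_\phi(\rho\|\pi)=+\infty$ otherwise. This quantity is nonnegative by Jensen's inequality, and is zero at $\rho=\pi$. Finally,
\begin{gather*}
\mathcal{K}=\{\rho\in\mathcal{P}(\Theta):D_\phi(\rho\|\pi)<\infty\},\\
V_t=\inf_{\rho\in\mathcal{P}(\Theta)}F_t(\rho),\qquad
\Delta_t(\rho)=F_t(\rho)-V_t .
\end{gather*}

\subsection{Outline of the paper}

Section~\ref{sec:result} gives the statement, compares it with the original one and works through examples. The whole proof is in Section~\ref{sec:proof}, which can be read directly after the statement.

\section{A Regret Bound for Exact and Approximate $D_\phi$-Posteriors}
\label{sec:result}

\subsection{General result}

\begin{thm}
\label{thm:main}
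Let the losses be $\pi$-integrable. Let $N\ge N_{\rm TV}$ be a norm on $\mathcal{M}(\Theta)$, and let $\alpha,L>0$ be such that, for all $t\ge1$ and $\rho,\rho'\in\mathcal{K}$,
\begin{gather}
\label{eq:lip}
\bigl|\mathbb{E}_\rho[\ell_t]-\mathbb{E}_{\rho'}[\ell_t]\bigr|\le L\,N(\rho-\rho'),\\
\label{eq:mid}
2D_\phi\Bigl(\frac{\rho+\rho'}{2}\Big\|\pi\Bigr)\le
D_\phi(\rho\|\pi)+D_\phi(\rho'\|\pi)-\alpha N(\rho-\rho')^2 .
\end{gather}
Then:
\begin{enumerate}
\item[(i)] each $F_t$ has at most one minimizer $\rho^t$ in $\mathcal{P}(\Theta)$;
\item[(ii)] this minimizer exists if $\phi$ is lower semicontinuous;
\item[(iii)] for any $q_1,\dots,q_T\in\mathcal{K}$,
\begin{multline}
\label{eq:regret}
\sum_{t=1}^T\mathbb{E}_{q_t}[\ell_t]\le
\inf_{\rho\in\mathcal{P}(\Theta)}\left\{\sum_{t=1}^T\mathbb{E}_{\rho}[\ell_t]
+\frac{\eta L^2T}{4\alpha}+\frac{D_\phi(\rho\|\pi)}{\eta}\right\}\\
+\sum_{t=1}^T\Delta_t(q_t).
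\end{multline}
\end{enumerate}
For $q_t=\rho^t$ the last sum is zero, so in particular \eqref{eq:source} holds.
\end{thm}

In place of \eqref{eq:mid}, \citet{alquier} assumes that for every $\gamma\in[0,1]$,
\begin{multline}
\label{eq:full}
D_\phi(\gamma\rho+(1-\gamma)\rho'\|\pi)\le
\gamma D_\phi(\rho\|\pi)+(1-\gamma)D_\phi(\rho'\|\pi)\\
-2\alpha\gamma(1-\gamma)N(\rho-\rho')^2 .
\end{multline}
Condition \eqref{eq:mid} is the case $\gamma=1/2$, and the other assumptions on $N$ and on the losses are the same.

\begin{rmk}
Lower semicontinuity of $\phi$ is not listed in \citet{alquier}, but the proof there relies on it when a limit is passed through $\phi$. It holds for all the divergences considered in that paper. Example~\ref{ex:lsc} shows that the existence claim is false without it, so no proof can dispense with it. Parts (i) and (iii) do not use it.
\end{rmk}

\begin{rmk}
The usual definition of $\alpha$-strong convexity, which is the one checked in the examples of \citet{alquier}, has $\alpha/2$ where \eqref{eq:full} has $2\alpha$. Under that weaker assumption, \eqref{eq:mid} holds with $\alpha/4$ in place of $\alpha$, and \eqref{eq:regret} for $q_t=\rho^t$ is exactly \eqref{eq:source}. The original bound is thus recovered under either convention.
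\end{rmk}

For the two standard divergences, \eqref{eq:mid} is quick to check.

\begin{exm}
Let $\phi(x)=x\log x$ and $m=(\rho+\rho')/2$. Pinsker's inequality, ${\rm KL}(\mu\|\nu)\ge2N_{\rm TV}(\mu-\nu)^2$, gives
\begin{align*}
{\rm KL}(\rho\|\pi)+{\rm KL}(\rho'\|\pi)-2{\rm KL}(m\|\pi)
&={\rm KL}(\rho\|m)+{\rm KL}(\rho'\|m)\\
&\ge N_{\rm TV}(\rho-\rho')^2 .
\end{align*}
So we may take $N=N_{\rm TV}$ and $\alpha=1$. Losses with values in $[0,L]$ satisfy \eqref{eq:lip}, and the middle term in the braces of \eqref{eq:regret} is $\eta L^2T/4$.
\end{exm}

\begin{exm}
Let $\phi(x)=x^2-1$. Take for $N(\nu)$ the $\mathcal{L}_2(\pi)$-norm of ${\rm d}\nu/{\rm d}\pi$, or $+\infty$ if there is no density. The parallelogram identity gives \eqref{eq:mid} with $\alpha=1/2$. The Cauchy--Schwarz inequality gives $N\ge N_{\rm TV}$, and gives \eqref{eq:lip} whenever $\int\ell_t^2\,{\rm d}\pi\le L^2$. The middle term is then $\eta L^2T/2$, as in the bound for unbounded losses of \citet[Corollary 2.4]{alquier}.
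\end{exm}

\subsection{Sharpness in the two-point case}

Take $\Theta=\{0,1\}$, $\pi$ uniform, $N=N_{\rm TV}$, $\eta=1$ and $\ell_t(\theta)=4\theta$. Let $b_p$ be the distribution with mass $p$ at $1$. Then $N(b_p-b_{p'})=|p-p'|$, and \eqref{eq:lip} holds with $L=4$.

\begin{exm}
For $\phi(x)=x^2-1$ we have $D_\phi(b_p\|\pi)=(2p-1)^2$, so \eqref{eq:full} holds with $\alpha=2$. Also $F_2(b_p)=1+4p^2$, so $V_2=1$. With $T=1$ and $q_1=b_1$, the left-hand side of \eqref{eq:regret} is $4$, and the right-hand side is $V_2+2+\Delta_1(b_1)=4$. The factor $1/4$ in \eqref{eq:regret} therefore cannot be lowered.
\end{exm}

\begin{exm}
\label{ex:lsc}
Keep $\phi(x)=x^2-1$ for $x>0$, but set $\phi(0)=0$. This function is still strictly convex, and
\[
D_\phi(b_p\|\pi)=(2p-1)^2+\tfrac12\mathbf{1}_{\{0,1\}}(p).
\]
The added term is convex on $[0,1]$, so \eqref{eq:full} still holds with $\alpha=2$. However, $F_2(b_p)=1+4p^2+\frac12\mathbf{1}_{\{0,1\}}(p)$ never attains its infimum $1$.
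\end{exm}

\section{Proofs}
\label{sec:proof}

\noindent{\it Proof of Theorem~\ref{thm:main}}:
Let $\rho,\rho'\in\mathcal{K}$. By \eqref{eq:mid} and $D_\phi\ge0$, the distance $N(\rho-\rho')$ is finite. Hence so is $\mathbb{E}_\rho[\ell_t]$, by \eqref{eq:lip} with $\rho'=\pi$. Thus $F_t$ is finite exactly on $\mathcal{K}$, and $V_t=\inf_{\mathcal{K}}F_t\in[0,\infty)$.

The loss term in \eqref{eq:F} is affine in $\rho$, so \eqref{eq:mid} gives
\[
2V_t\le2F_t\Bigl(\frac{\rho+\rho'}{2}\Bigr)\le
F_t(\rho)+F_t(\rho')-\frac{\alpha}{\eta}N(\rho-\rho')^2,
\]
that is,
\begin{equation}
\label{eq:key}
\frac{\alpha}{\eta}N(\rho-\rho')^2\le\Delta_t(\rho)+\Delta_t(\rho').
\tag{$\star$}
\end{equation}

\medskip
\noindent{\it (i) Uniqueness.} For two minimizers, the right-hand side of \eqref{eq:key} is zero.

\medskip
\noindent{\it (ii) Existence.} Choose $\rho_n\in\mathcal{K}$ with $\Delta_t(\rho_n)\le4^{-n}$, and put $f_n={\rm d}\rho_n/{\rm d}\pi$. By \eqref{eq:key} and $N\ge N_{\rm TV}$, we have $\int|f_{n+1}-f_n|\,{\rm d}\pi\le2^{1-n}\sqrt{2\eta/\alpha}$, so $g=f_1+\sum_{n\ge1}|f_{n+1}-f_n|$ is $\pi$-integrable. Hence $f_n$ converges $\pi$-almost surely, and since $0\le f_n\le g$, its limit $f$ is the density of a probability distribution $\rho^t$. As $\phi$ is lower semicontinuous and bounded below, Fatou's lemma yields
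\[
F_t(\rho^t)=\int\Bigl[f\sum_{s<t}\ell_s+\frac{\phi(f)}{\eta}\Bigr]{\rm d}\pi
\le\liminf_{n\to\infty}F_t(\rho_n)=V_t .
\]

\medskip
\noindent{\it (iii) Regret.} Let $\rho\in\mathcal{K}$ and $x=N(q_t-\rho)$. By \eqref{eq:lip}, the arithmetic--geometric mean inequality and \eqref{eq:key},
\begin{equation}
\label{eq:round}
\mathbb{E}_{q_t}[\ell_t]-\mathbb{E}_{\rho}[\ell_t]\le Lx
\le\frac{\eta L^2}{4\alpha}+\frac{\alpha}{\eta}x^2
\le\frac{\eta L^2}{4\alpha}+\Delta_t(q_t)+\Delta_t(\rho).
\end{equation}
Since $\mathbb{E}_\rho[\ell_t]+\Delta_t(\rho)=F_{t+1}(\rho)-V_t$, taking the infimum over $\rho$ gives
\[
\mathbb{E}_{q_t}[\ell_t]\le V_{t+1}-V_t+\frac{\eta L^2}{4\alpha}+\Delta_t(q_t).
\]
Summing over $t=1,\dots,T$, with $V_1=F_1(\pi)=0$, gives \eqref{eq:regret}. \hfill$\square$

\begin{rmk}
For exact minimizers, the analyses that include part (b) reach the smaller term $\eta L^2T/(8\alpha)$; see for instance \citet{mcmahan}. This is not needed for \eqref{eq:source}, but one more step recovers it here. By \eqref{eq:mid},
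\[
\Delta_t(\rho)\ge\frac{\alpha}{\eta}N(\rho-\rho^t)^2+2\Delta_t\Bigl(\frac{\rho+\rho^t}{2}\Bigr).
\]
Iterating gives $\Delta_t(\rho)\ge(1+\frac12+\frac14+\cdots)\frac{\alpha}{\eta}N(\rho-\rho^t)^2$. One may then use $Lx\le\frac{\eta L^2}{8\alpha}+\frac{2\alpha}{\eta}x^2$ in \eqref{eq:round} with $q_t=\rho^t$. For EWA with losses in $[0,L]$, this gives the classical term $\eta L^2T/8$ \citep[Theorem 2.2]{cbl}.
\end{rmk}

\end{document}
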